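# The Approximation Threshold of Submodular Clustering for Regular Service Functions

Claude

*Autonomous unpublished manuscript*

## Abstract

Submodular clustering asks for $k$ centers $S$ in a metric space that maximize $\sum_p\phi(d(S,p))$, where $\phi$ is a non-increasing service function. Banihashem et al. showed that the ratio $1-1/e$ can be improved exactly when $\gamma_\phi=\inf_x\phi(2x)/\phi(x)$ is positive, and left open by how much. We answer this for every $\phi$ that is concave on a log-log scale, which includes inverse-power decay with any exponent. Unless P = NP, the polynomial-time approximation threshold is
$$1-\frac{1-\gamma_\phi^{\log_2 3}}{e}.$$
The algorithm is deterministic and remains optimal for arbitrarily slow decay. In that limit it gives the tight factor $3^{1/e}$ for minimizing the geometric mean of the distances on instances of bounded aspect ratio.

## 1 Introduction

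Coverage and clustering both ask for a few centers close to a set of points. A coverage objective counts the points within a fixed radius, and greedy achieves the optimal ratio $1-1/e$ [NWF78, Fei98]. A clustering objective responds to distances of every magnitude, and algorithms for it rely on the triangle inequality.

*Submodular clustering* [BHP20, BBE+26] connects the two. We are given points $P$, candidate centers $\mathcal U$, a metric $d$ and a budget $k$. For a fixed non-increasing *service function* $\phi:\mathbb R^{\ge0}\to\mathbb R^{\ge0}$, we seek a set $S\subseteq\mathcal U$ of at most $k$ centers maximizing
$$f(S)=\sum_{p\in P}\phi(d(S,p)).$$

Banihashem, Bateni, Esfandiari, Goudarzi and Hajiaghayi [BBE+26] proved that greedy achieves $1-1/e+\Omega(\gamma_\phi^4)$. They also proved that, for continuous $\phi$, exceeding $1-1/e+\gamma_\phi/e$ is NP-hard. The constant in the first bound is very small. For $\phi(x)=1/(1+x)$, these results place the best ratio between roughly $0.632$ and $0.816$. For slower decay the interval widens, since the upper bound tends to $1$. They pose the gap as a problem.

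**Open Question.** *What is the best polynomial-time approximation ratio for a given service function?*

### 1.1 Our contributions

Call $\phi$ *regular* if $t\mapsto\ln\phi(e^t)$ is concave, with the value $-\infty$ allowed. This means that the fraction of service lost by stretching a distance by a fixed factor does not decrease with the distance. Examples are $(1+x^a)^{-b}$, $\min\{1,x^{-a}\}$, $e^{-x^a}$, $\max\{0,1-x\}$ and $\mathbb 1\{x\le r\}$. The case $\gamma_\phi=1$ is exactly solvable [BBE+26], and we settle all other regular functions.

**Theorem 1.** *Let $\phi$ be regular with $\gamma_\phi<1$, and put $\alpha_\phi=1-(1-\gamma_\phi^{\log_23})/e$. For every $\varepsilon>0$, submodular clustering has a deterministic polynomial-time $(\alpha_\phi-\varepsilon)$-approximation, and an $(\alpha_\phi+\varepsilon)$-approximation is NP-hard.*

For example, the threshold for $\phi(x)=1/(1+x^\nu)$ is $1-(1-3^{-\nu})/e$ for every $\nu>0$. At $\nu=1$ it is $1-2/(3e)\approx0.755$.

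The algorithm needs less than regularity. For $\nu>0$, call a positive service function *$\nu$-gradual* if $\phi(\lambda x)\ge\lambda^{-\nu}\phi(x)$ for all $x\ge0$ and $\lambda\ge1$.

**Theorem 2.** *Let $\phi$ be $\nu$-gradual, $\kappa=1-3^{-\nu}$, and $0<\varepsilon<1$. There is a number $k_0=O(\kappa^{-2}\varepsilon^{-4})$ and a deterministic polynomial-time algorithm that, for $k\ge k_0$, returns at most $k$ centers with*
$$f(S)\ge(1-\kappa/e-\varepsilon)\,\mathrm{LP}.$$
*Here $\mathrm{LP}\ge\mathrm{OPT}$ is the value of relaxation (1). For $k<k_0$, enumeration finds an optimal solution.*

For hardness, let $\eta_\phi=\inf\phi(3x)/\phi(x)$ over positive rational $x$. In both $\gamma_\phi$ and $\eta_\phi$ we read $0/0$ as $1$.

**Theorem 3.** *For every service function with $\eta_\phi<1$ and every $\varepsilon>0$, it is NP-hard to achieve the ratio $1-(1-\eta_\phi)/e+\varepsilon$.*

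Theorem 3 is the standard reduction of [GK99, JMS02], and the main work is in Theorem 2. Since that theorem holds for arbitrarily small $\nu$, it has two further consequences. The first determines the optimal loss for every service function within a factor $1+e$.

**Corollary 4.** *Let $\phi$ be any service function with $0<\eta_\phi<1$, and let $\alpha$ be the supremum of its polynomial-time approximation ratios. Unless P = NP,*
$$(1-\eta_\phi)/e\ \le\ 1-\alpha\ \le\ (1+1/e)(1-\eta_\phi).$$

**Corollary 5.** *Suppose all distances between $P$ and $\mathcal U$ lie in $[1,\Delta]$, where $\Delta\ge3$. Minimizing $\big(\prod_p d(S,p)\big)^{1/|P|}$ over $|S|\le k$ has a deterministic $(3^{1/e}+\varepsilon)$-approximation. For fixed $\varepsilon$, it runs in polynomial time if $\Delta$ is constant or $k\ge\mathrm{polylog}(\Delta)$, and in time $n^{\mathrm{polylog}(\Delta)}$ on all inputs of length $n$. The factor $3^{1/e}-\varepsilon$ is NP-hard already for $\Delta=3$.*

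We do not determine the exact threshold for all irregular functions, such as staircases. Also, the reduction uses $P\ne\mathcal U$. Our algorithm applies when $P=\mathcal U$, but we do not claim that it is optimal under that restriction.

## 2 Related work

**Clustering.** The closest techniques come from metric $k$-median. Byrka et al. [BGH+26a] introduced the rounding framework that we use, in which opening a center removes fractional openings near it. OpenAI [Ope26] reached the threshold $1+2/e$ by tapering the removal with distance and by using a potential whose coefficient depends on the surviving mass. Hajiaghayi, Mahdian and Mirrokni [HMM26] gave a simpler rounding scheme for facility location.

We borrow the taper, the tangent-line potential and the splitting of weights from [Ope26, HMM26]. Our choice of the tangent point is from [HMM26]. Dividing large removals into smaller steps appears in [BGH+26a, BGH+26b].

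These results do not imply ours. Even when all of a point's fractional centers are equally far away, a $1+2/e$ bound on expected distance gives only the ratio $(1+2/e)^{-1}<1-1/e$ for the service $1/x$. The comparison inequality of [Ope26] concerns linear costs, and we do not use it. We introduce a second potential that reduces the analysis to scalar inequalities valid for every $\nu$.

**Submodular optimization.** Bounded curvature is another route beyond $1-1/e$ [CC84, SVW17]. It does not help in the worst case here, since one redundant candidate already makes the curvature equal to $1$.

**Service maximization.** Backurs and Har-Peled [BHP20] give an approximation scheme in Euclidean spaces of fixed dimension. Angriman et al. [ABD+20] study the related, non-monotone objective of group harmonic centrality. For general metrics, we know of no published bounds better than those of [BBE+26].

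## 3 Preliminaries

**Problem setting.** The sets $P$ and $\mathcal U$ are finite, distances are rational, and $1\le k\le|\mathcal U|$. We assume that $\phi$ can be evaluated to any requested number of significant bits in polynomial time. The empty set gives service $0$.

**The relaxation.** We write $\mathrm{LP}$ for the optimum of
$$\max\sum_{p,i}u_{pi}\,\phi(d(i,p))\quad\text{subject to}\quad\sum_iu_{pi}=1,\quad0\le u_{pi}\le z_i\le1,\quad\sum_iz_i=k.\tag{1}$$
We call $z_i$ the *mass* of candidate $i$, and $u_{pi}$ the *share* of $p$ in $i$.

**Notation.** The letters $h,i,t$ denote candidates, and $x_+=\max\{x,0\}$. Given $\nu$, put
$$\eta=3^{-\nu},\qquad\kappa=1-\eta,\qquad\ell=(3^\nu-1)/\nu.$$

## 4 Overview of proof

This section gives intuition only. The full proofs are in the appendices.

**Recap: iterative rounding.** Open a candidate $h$ with probability proportional to $z_h$, and remove a fraction $q_{hi}$ of the mass of each $i$. If $\sum_hz_hq_{hi}=1$ for every $i$, one unit of mass disappears per opening on average. In [BGH+26a], the mass of $i$ is removed by the unit of mass nearest to $i$.

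Consider a point whose shares are all at distance $1$. Initially, an opening that removes one of them lies within distance $3$ of the point, and so provides at least an $\eta$ fraction of its service. If one of the point's own candidates opened with probability $1-1/e$, we would obtain the ratio $1-\kappa/e$. However, one outside opening can remove all the shares together, and then the probability falls to $1/2$.

**Tapering the removal.** We let $q_{hi}$ fall linearly in $\ln d(h,i)$. An opening that removes a large fraction of a share must then be closer, and its extra service pays for the correlation. Conversely, an opening beyond distance $3$ can remove a share only if the point's own candidates partly remove each other. That raises the chance that one of them opens. We choose the slope of the taper so that both exchanges are favorable.

**Shares at different distances.** The main difficulty is that, under slow decay, a point can hold valuable shares at many scales. A near share may be removed by an opening as distant as the far shares. To pay for this, we must recover most of the value of the near shares whenever a far share opens first.

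We therefore use two potentials. A point starts *unmatched*, with a potential that has the sharp constant. When one of its own candidates opens, it may become *matched*. Its nearer shares then receive a piecewise linear credit. This credit is small enough to be maintained by a crude argument (Section A.2). It is also large enough to pay for the spread in distances, one pair of shares at a time (Section A.3).

**The budget.** We divide very large removals into smaller steps and penalize the squared deviation from the budget (Section A.4). The few extra centers can then be deleted at a small loss.

**Hardness of approximation.** We place each set of a coverage instance at distance $x$ from its elements and $3x$ from all other elements (Section B).

## A Optimal approximation ratio

This section proves Theorem 2.

### A.1 Preliminary tools

**The state.** We maintain an open set $S$ and masses $z_i\in[0,1]$ with total $Y$. Each point has shares $0\le u_i\le z_i$, of total at most $1$, and is labeled matched or unmatched. Initially $S$ is empty, $(u,z)$ is optimal for (1), and every point is unmatched. Candidates of mass zero are ignored. For a fixed point $p$, write
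$$w_i=\phi(d(i,p)),\qquad y=\sum_iu_i,\qquad V=\sum_iu_iw_i,\qquad\omega_{it}=\min\{1,w_t/w_i\}.$$
Let $b$ be the service that $p$ receives from $S$, and let $b_h=\max\{b,w_h\}$.

The function $A(\tau)=\int_0^1(1-e^{-\tau r})\,dr$ is increasing and concave, with $A(1)=1/e$. All points share a parameter $\tau\in(0,1]$. Put
$$\beta=A'(\tau),\qquad a(y)=A(\tau)+\beta(y-\tau).$$
The following facts are proved in Section C.

**Lemma 6.** *Let $y\in[0,1]$ and $\delta=(y-\tau)_+$.*

1. *We have $a(y)\ge A(y)\ge0$, $\ \beta>1/4$, and $1/\beta\ge2+4\tau/3$.*
2. *We have $(1+y)a(y)+\beta y-y=K(y-\tau)+\beta(y-\tau)^2$, where $K$ depends only on $\tau$.*
3. *We have $(1-a(y))/\beta\ge2+y/3-4\delta/3$.*

**The potentials.** Set $g=0.74-y/4$ and
$$G(\omega)=\max\{0,\ g(1-\omega),\ 1-\omega-(1-g)\kappa\}.$$
This function is affine on $[0,\eta]$ and on $[\eta,1]$, and vanishes beyond $1$. The potential of a point is
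$$\Phi=\begin{cases}(1-y)b+V-\kappa a(y)V&\text{if it is unmatched,}\\ b+\sum_iu_iw_iG(b/w_i)&\text{if it is matched.}\end{cases}$$
The matched potential is non-decreasing in $b$, since $G$ is $1$-Lipschitz and $y\le1$. It is also non-decreasing in $g$. Shares only decrease, so we may lower bound the potential after a step using the value of $g$ from before it.

**The taper.** Suppose $Y\ge1$. For each $i$, set $q_{ii}=1$ and choose $r_i>0$ so that
$$q_{hi}=\min\left\{1,\ \frac{\big(\ln(r_i/d(h,i))\big)_+}{2\beta\ell}\right\}\quad(h\ne i),\qquad\sum_hz_hq_{hi}=1.\tag{2}$$
Such an $r_i$ exists because the sum moves continuously from $z_i$ to $Y$ as $r_i$ grows. With $\mu_h=z_h-u_h\ge0$, we have
$$\sum_h\mu_hq_{hi}=(1-y)+\sum_tu_t(1-q_{ti}).\tag{3}$$

Let $\mathrm{Stay}_h$ be the change in $\Phi$ when $b$ becomes $b_h$ and each $u_i$ becomes $u_i(1-q_{hi})$, with $\tau$ fixed. Let $\mathrm{Switch}_h$ be the change if the point also becomes matched. The two agree for a point that is already matched. By monotonicity in $b$,
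$$\mathrm{Switch}_t\ge w_t+\sum_iu_i(1-q_{ti})w_iG(\omega_{it})-\Phi.\tag{4}$$

The metric enters only through the next lemma. Define
$$\psi_v(\omega)=\big(1+e^{\ell v}(1+\omega^{-1/\nu})\big)^{-\nu},\qquad\psi_v(0)=0.$$

**Lemma 7.** *If $q_{hi}>0$ and $q_{ti}<1$, then $w_h\ge w_i\min\{\omega_{it},\psi_v(\omega_{it})\}$, where $v=2\beta(q_{ti}-q_{hi})\in[-1,1]$.*

*Proof.* Write $\lambda=e^{\ell v}$ and $\omega=\omega_{it}$. By (2), $d(h,i)\le r_ie^{-2\beta\ell q_{hi}}$ and $d(t,i)\ge r_ie^{-2\beta\ell q_{ti}}$. Hence $d(h,i)\le\lambda\,d(t,i)$.

Let $m=\max\{d(i,p),d(t,p)\}$, which is positive since $t\ne i$. Then $\phi(m)=\omega w_i$, and graduality gives $d(i,p)\le\omega^{1/\nu}m$. The triangle inequality yields
$$d(h,p)\le d(i,p)+\lambda\big(d(i,p)+d(t,p)\big)\le\theta m,\qquad\theta=\lambda+(1+\lambda)\omega^{1/\nu}.$$
Thus $w_h\ge\omega w_i\min\{1,\theta^{-\nu}\}$, and $\omega\theta^{-\nu}=\psi_v(\omega)$. □

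The next lemma says that the credit $G$ makes up for the dependence of this bound on $\omega$. It is proved in Section C. Define
$$H(\omega,v)=\frac{\psi_v(\omega)-\eta+G(\omega)}{\kappa}.$$

**Lemma 8.** *Let $g\in[0.49,0.74]$, $c=g-1/8$, and $\omega\in[0,1]$.*

1. *For $0\le v\le1$, we have $H(\omega,v)\ge-\omega\big(\tfrac23v+0.27v^2\big)+(1-\omega)(c-0.45v)$.*
2. *For $-1\le v\le0$, we have $H(\omega,v)\ge\omega|v|/2+(1-\omega)c$.*

### A.2 Matched points

**Lemma 9.** *Every matched point satisfies $\sum_hz_h\mathrm{Stay}_h\ge0$.*

*Proof.* Since $1-g-y(g+0.02)=(1-y)(0.26-y/4)$, we have
$$y(g+0.02)\le1-g.\tag{5}$$
Shares with $w_i\le b$ contribute nothing before or after the step. We set them to zero and keep $g$ unchanged, which preserves (5).

Write $G_i=G(b/w_i)$ and $G'_{it}=\min\{G_i,\,G(\psi_{q_{ti}}(\omega_{it}))\}$. The function $\psi_v$ decreases in $v$, and $\psi_v(\omega)\le\min\{\omega,\eta\}$ for $v\ge0$. Lemma 7 therefore gives $G(b_h/w_i)\le G'_{it}$ whenever $q_{hi}>0$ and $q_{ti}<1$. By (3),
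$$\sum_h\mu_hq_{hi}G(b_h/w_i)\le(1-y)G_i+\sum_tu_t(1-q_{ti})G'_{it}.$$
Monotonicity in $b$ gives $\mathrm{Stay}_h\ge-\sum_iu_iw_iq_{hi}G(b_h/w_i)$. Apply this with weight $\mu_h$, and apply (4) with weight $u_h$. We obtain
$$\sum_hz_h\mathrm{Stay}_h\ge\sum_iu_iw_i\Big[1-\frac b{w_i}-G_i-\sum_tu_t(1-q_{ti})\big(G'_{it}-G(\omega_{it})\big)\Big].$$

If $b/w_i\ge\eta$, then $G_i=g(1-b/w_i)$. The bracket is at least $(1-g-yg)(1-b/w_i)$, which is nonnegative by (5).

Otherwise $1-b/w_i-G_i=(1-g)\kappa$. For $q=q_{ti}$ and $\omega=\omega_{it}$, we have $G(\psi_q(\omega))-G(\omega)=\kappa(g-H(\omega,q))$. By Lemma 8,
$$(1-q)(g-H(\omega,q))\le(1-q)\big(g+\tfrac23q+0.27q^2\big)\le g+0.177q-0.396q^2\le g+0.02.$$
The bracket is again nonnegative by (5). □

### A.3 Unmatched points

**Lemma 10.** *Every unmatched point satisfies*
$$D:=\sum_h\big(\mu_h\mathrm{Stay}_h+u_h\mathrm{Switch}_h\big)\ge\kappa K(y-\tau)V.$$

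*Proof.* The case $y=0$ is immediate, so assume $y>0$ and write $a=a(y)$. Part 1 bounds $D$ by a sum with one term per share. Part 2 inserts the geometric estimates. Part 3 shows that each term is nonnegative.

**Part 1.** Put $\Delta_h=\sum_iu_iq_{hi}$ and $U_h=\sum_iu_iw_iq_{hi}$. Expanding the potential and using $b_h\ge b$ gives
$$\mathrm{Stay}_h\ge\Delta_hb_h-U_h+\kappa\big(aU_h+\beta V\Delta_h-\beta\Delta_hU_h\big).\tag{6}$$

Let $\mathbb E$ denote the average over $t$ with probabilities $u_t/y$. Define
$$\rho_i=\mathbb E\,q_{ti},\qquad\bar\xi_i=\mathbb E(1-\omega_{it}),\qquad C_{it}=\sum_h\mu_hq_{hi}q_{ht}.$$
Let $s_i$ and $\bar w_i$ be the averages of $q_{hi}$ and $w_h$ over $h$, with weights $\mu_hq_{hi}$. These weights total $1-y\rho_i$, so $C_{ii}=s_i(1-y\rho_i)$. If the total is zero, then $y=1$ and $q_{ti}=1$ whenever $u_t>0$, and we set $s_i=\bar w_i=0$.

By (3),
$$\sum_h\mu_hq_{hi}b_h\ge(1-y)b+\sum_tu_t(1-q_{ti})\bar w_i.$$
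Sum (6) with weights $\mu_h$ and (4) with weights $u_t$. The terms containing $b$ cancel, leaving
$$\begin{aligned}D\ge{}&\sum_{i,t}u_iu_t(1-q_{ti})\big(\bar w_i-w_i+w_iG(\omega_{it})\big)+\kappa\big((1+y)a+\beta y\big)V\\&-\kappa ay\sum_iu_iw_i\rho_i-\kappa\beta\sum_{i,t}u_iu_tw_i(y\rho_t+C_{it}).\end{aligned}\tag{7}$$

In the last sum, split $w_i=\min\{w_i,w_t\}+(w_i-w_t)_+$. The first summand is symmetric in $i$ and $t$, and $C_{it}\le(C_{ii}+C_{tt})/2$. For the second summand, use $y\rho_t+C_{it}\le1$. The last sum is therefore at most
$$y\sum_iu_iw_i\big[(1-\bar\xi_i)(y\rho_i+C_{ii})+\bar\xi_i\big].$$

Define $\Gamma_{it}=\big(\bar w_i/w_i-\eta+G(\omega_{it})\big)/(\kappa\beta)$. Substitute $-w_i=-\eta w_i-\kappa w_i$ in the first sum of (7), and apply Lemma 6. With $\delta=(y-\tau)_+$, so that $(y-\tau)^2/y\ge\delta^2$, we get
$$D\ge\kappa K(y-\tau)V+\kappa\beta y\sum_iu_iw_iJ_i,$$
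where
$$J_i=\mathbb E[(1-q_{ti})\Gamma_{it}]+\rho_i\Big(2+\frac y3-\frac{4\delta}3\Big)+\delta^2-\bar\xi_i-(1-\bar\xi_i)\big(y\rho_i+s_i(1-y\rho_i)\big).\tag{8}$$
It remains to prove $J_i\ge0$. Fix $i$, drop that index, and write $q=q_{ti}$, $\omega=\omega_{it}$ and $\xi=1-\omega$.

**Part 2.** Put $\hat c=6/5-\delta/2$. By Lemma 6,
$$c/\beta\ge(0.615-y/4)\big(2+\tfrac43(y-\delta)\big)\ge\hat c.$$
The last inequality is affine in $\delta\in[0,y]$. At the two endpoints it reads $1.23+0.32y-y^2/3\ge1.2$ and $1.23-y/2\ge1.2-y/2$, and both hold.

We claim that whenever $q<1$,
$$\Gamma_{it}\ge(1-s)\Gamma^0+s\Gamma^1,\tag{9}$$
where
$$\Gamma^0=-\omega\big(\tfrac43q+0.54q^2\big)+\xi(\hat c-0.9q),\qquad\Gamma^1=\min\{1-q,\hat c\}.$$
By averaging, it suffices to prove this with $w_h$ in place of $\bar w_i$ and $\sigma=q_{hi}>0$ in place of $s$. Lemma 7 leaves two cases.

If $w_h\ge\omega w_i$, the left side is at least $(\omega-\eta+G(\omega))/(\kappa\beta)\ge g/\beta\ge\hat c$. This is at least both $\Gamma^0$ and $\Gamma^1$.

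Otherwise the left side is at least $H(\omega,2\beta(q-\sigma))/\beta$. By Lemma 8 and $\beta\le1/2$, this is at least
$$\omega\Big[\sigma-q-\tfrac13(q-\sigma)_+-0.54(q-\sigma)_+^2\Big]+\xi\big[\hat c-0.9(q-\sigma)_+\big].$$
This expression is concave in $\sigma$. It equals $\Gamma^0$ at $\sigma=0$ and is at least $\Gamma^1$ at $\sigma=1$. This proves (9).

**Part 3.** After inserting (9), the right side of (8) is affine in $s$. We check its two endpoints.

For $s=1$, use $y\ge\delta$. It suffices to show that for all $q\in[0,1]$,
$$(1-q)\min\{1-q,\hat c\}+q(2-\delta)+\delta^2-1\ge0.$$
The first argument of the minimum gives $q^2-\delta q+\delta^2\ge0$. The second gives an affine function of $q$ with endpoint values $1/5-\delta/2+\delta^2$ and $1-\delta+\delta^2$. Both are positive.

For $s=0$, use $2-\tfrac23y+y\bar\xi\ge\tfrac43+\tfrac23\bar\xi$, which is affine in $y$ and holds at $y=0$ and $y=1$. The expression is then at least
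$$\mathbb E\big[(1-q)\Gamma^0+\tfrac43q-\xi\big]+\tfrac23\rho\bar\xi-\tfrac43\delta\rho+\delta^2.\tag{10}$$
The quantity inside the expectation is at least
$$\omega\big(\tfrac43-0.54\big)q^2+\xi\big(\tfrac15-\tfrac{23}{30}q+\tfrac9{10}q^2\big)-\tfrac12\delta\xi\ \ge\ \tfrac49\big[\omega q^2+\xi(q-\tfrac38)^2\big]-\tfrac12\delta\xi.$$
Here we used that $\tfrac{11}{80}-\tfrac{13}{30}q+\tfrac{41}{90}q^2$ has negative discriminant. By convexity of the square, the bracket has expectation at least $(\rho-\tfrac38\bar\xi)^2$. Hence (10) is at least
$$\big(\tfrac23\rho-\tfrac14\bar\xi\big)^2+\tfrac23\rho\bar\xi-2\delta\big(\tfrac23\rho+\tfrac14\bar\xi\big)+\delta^2=\big(\tfrac23\rho+\tfrac14\bar\xi-\delta\big)^2\ge0.\qquad\square$$

### A.4 Controlling the budget

We now specify the algorithm. Set
$$L=\Big\lceil\frac2{\kappa\varepsilon}\Big\rceil+1,\qquad k_0=\frac{2L^2}{\varepsilon^2},\qquad M=\frac{\mathrm{LP}}{\varepsilon k^2}.$$
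The *score* of a point is $\Phi-\varepsilon V$ if it is unmatched, and $\Phi$ if it is matched.

In each state, take $\tau$ to be the average of $y$ over the unmatched points, weighted by $V$. If all these weights vanish, take $\tau=1$. Every tangent to $A$ lies above $A$, so this choice maximizes the total score. Call that total $\Psi$. We also keep a counter $Z$, initially $0$, and put
$$Q=Z^2+(1+L^2)Y.$$

While $Y\ge1$, compute the taper (2) and the *loads* $o_h=\sum_iz_iq_{hi}$. They satisfy $\sum_hz_ho_h=Y$. Call $h$ *heavy* if $o_h>L^2$, and *light* otherwise. Set $m_h=o_h/L$ for heavy $h$, and $m_h=1$ for light $h$.

A *step at $h$* adds $h$ to $S$, multiplies each $z_i$ by $1-q_{hi}/m_h$, and adds $(1-o_h)/m_h$ to $Z$. Matched points use the first update below. Each unmatched point uses whichever update gives the largest score at the current $\tau$.

- *Stay.* Multiply each $u_i$ by $1-q_{hi}/m_h$.
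- *Switch.* Multiply each $u_i$ by $1-q_{hi}$, and become matched.
- *Cut.* Do as in Stay, and also set $u_i=0$ whenever $w_i\le w_h$.

All three preserve $u_i\le z_i$. The algorithm takes the step that maximizes the resulting value of $\Psi-MQ$.

**Lemma 11.** *The quantity $\Psi-MQ$ never decreases.*

*Proof.* Give the step at $h$ weight $z_hm_h$. We show that the weighted sum of the changes is nonnegative.

The weighted change in $Q$ is
$$2Z\sum_hz_h(1-o_h)+\sum_hz_h\frac{(1-o_h)^2}{m_h}-(1+L^2)Y.$$
The first sum is zero, and $(1-o_h)^2/m_h\le1+L^2o_h$. So this change is at most $0$.

For $\Psi$ we may keep $\tau$ fixed, since recomputing it can only help. Under Stay, with $g$ held fixed, the change in $\Phi$ is a concave function of $1/m_h$ that is nonnegative at $0$. It is therefore at least $\mathrm{Stay}_h/m_h$. By Lemma 9, every matched point contributes a nonnegative amount.

For an unmatched point, the best update is at least as good as any mixture of updates. Divide the weight $z_hm_h$ as follows: $\mu_hm_h$ to Stay, $u_h$ to Switch, and $(m_h-1)u_h$ to Cut. By Lemma 10, the first two change $\Phi$ by at least $\kappa K(y-\tau)V$ in total.

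Under Cut, the quantity $(1-y)b+V$ falls by at most $V/m_h$, because the shares set to zero have $w_i\le b_h$. The product $a(y)V$ falls by at least $\beta V\sum_{i:\,w_i\le w_h}u_i$. Let $\chi$ be the point's total share in heavy candidates. Only heavy candidates give weight to Cut, and they have $m_h\ge L$. So Cut contributes at least
$$\Big(\tfrac12(L-1)\kappa\beta\chi^2-\chi\Big)V\ge-\frac{V}{2(L-1)\kappa\beta}\ge-\varepsilon V.$$

Each update lowers the penalty $\varepsilon V$ by at least $\varepsilon U_h/m_h$. The weighted saving is at least $\varepsilon\sum_hz_hU_h=\varepsilon V$, which pays for Cut. An unmatched point thus contributes at least $\kappa K(y-\tau)V$. These terms sum to zero by the choice of $\tau$. □

### A.5 Putting everything together

*Proof of Theorem 2.* A light step sets $z_h=0$, and a heavy step lowers $Y$ by $L$. So $Y<1$ after at most $|\mathcal U|+k/L$ steps.

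At that time, suppose we added one candidate, choosing $h$ with probability $z_h$ and none with the remaining probability. Each point would have expected service at least $b+\sum_iu_i(w_i-b)_+\ge\Phi$. We add the best single candidate, and so $f(S)\ge\Psi$.

Let $\alpha=1-\kappa/e$. Initially $\Psi=(\alpha-\varepsilon)\mathrm{LP}$, and $MQ\le\varepsilon\,\mathrm{LP}$ because $k\ge k_0$. Let $\zeta=Z^2/(\varepsilon k^2)$ for the final value of $Z$. Lemma 11 gives
$$f(S)\ge(\alpha-2\varepsilon+\zeta)\,\mathrm{LP}.$$

The sum of $1/m_h$ over all steps equals $Z+k-Y$. Hence there are at most $k+Z$ light steps. Since $Z/k\le\zeta+\varepsilon/4$,
$$|S|\le k+Z+k/L+1\le(1+2\varepsilon+\zeta)k.$$
While $|S|>k$, assign each point to a nearest center and delete the center whose points receive the least total service. Each deletion keeps at least a $1-1/|S|$ fraction of the value. The final value is at least
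$$\frac{\alpha-2\varepsilon+\zeta}{1+2\varepsilon+\zeta}\,\mathrm{LP}\ge(\alpha-4\varepsilon)\,\mathrm{LP}.$$
Rescaling $\varepsilon$ gives the stated ratio.

We have described the algorithm in exact arithmetic. To implement it, evaluate each step to polynomially many bits, finding $\ln r_i$ by bisection. Then round $u$, $z$ and $Z$ down to a common binary grid, which preserves $u\le z$. Lemma 11 applies to each rounded state. A load indistinguishable from $L^2$ may be classified either way, with negligible error in its proof. No single service exceeds $\mathrm{LP}$, so $\Psi-MQ$ is Lipschitz in $(u,z,Z)$ with constant at most a polynomial times $\mathrm{LP}$. The total error is therefore absorbed into $\varepsilon$. □

## B Matching hardness

We use the following theorem of Feige [Fei98, Theorem 5.3].

**Theorem 12.** *For every $\varepsilon>0$, it is NP-hard to distinguish set systems in which some $k$ sets cover all elements from those in which any $k$ sets cover at most a $1-1/e+\varepsilon$ fraction.*

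*Proof of Theorem 3.* Fix a rational $x>0$ with $\phi(x)>0$ and $\phi(3x)/\phi(x)\le\eta_\phi+\varepsilon/2$. Let $P$ be the elements and $\mathcal U$ the sets. A set is at distance $x$ from its elements and $3x$ from the other elements. Distinct objects of the same kind are at distance $2x$.

Every triangle has side lengths $(2x,2x,2x)$, or has one side $2x$ and two sides in $\{x,3x\}$. So this is a metric.

A full cover has value $|P|\phi(x)$. A solution that covers at most a $1-1/e+\varepsilon/2$ fraction has value at most
$$|P|\phi(x)\Big(1-\frac1e+\frac\varepsilon2+\frac{\eta_\phi+\varepsilon/2}e\Big)<|P|\phi(x)\Big(1-\frac{1-\eta_\phi}e+\varepsilon\Big).$$
An algorithm with the stated ratio would distinguish the two cases of Theorem 12. □

## C Omitted proofs

*Proof of Lemma 6.* Concavity gives $a(y)\ge A(y)\ge0$ and $\beta\ge A'(1)=1-2/e>1/4$. We also have $\beta e^\tau=\sum_{n\ge0}\tau^n/(n+2)!$. Multiplying this series by $2-2\tau/3$ gives constant term $1$, and all other coefficients are nonpositive. Thus
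$$e^{-\tau}/\beta\ge2-2\tau/3.\tag{11}$$
It follows that $1/\beta\ge(2-2\tau/3)(1+\tau+\tau^2/2)\ge2+4\tau/3$. This proves part 1.

Since $\tau A(\tau)=\tau-1+e^{-\tau}$, differentiation gives $A(\tau)+\tau\beta=1-e^{-\tau}$. Adding these identities shows that the left side of part 2 vanishes at $y=\tau$. It is a quadratic in $y$ with leading coefficient $\beta$, which proves part 2.

Finally, $1-a(y)=e^{-\tau}+\beta(2\tau-y)$. Part 3 follows from (11) and $\tau\ge y-\delta$. □

*Proof of Lemma 8.* **Part 1.** With $\lambda=e^{\ell v}$, the derivative of $\psi_v(\omega)$ in $\omega$ is $\lambda\big(\lambda+(1+\lambda)\omega^{1/\nu}\big)^{-\nu-1}$, which is decreasing. So $H(\cdot,v)$ is concave on $[0,\eta]$ and on $[\eta,1]$. The claimed bound is affine in $\omega$, and it suffices to check $\omega\in\{0,\eta,1\}$.

For $m\in\{2,4\}$, let $B=1+me^{\ell v}$ and $\Lambda_m(v)=(\eta-B^{-\nu})/\kappa$. Then
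$$H(0,v)=g,\qquad H(\eta,v)=g-\Lambda_4(v),\qquad H(1,v)=-\Lambda_2(v).$$
The case $\omega=0$ is immediate. Since $\nu\ell=\kappa/\eta$,
$$\Lambda_m'=(3/B)^\nu\,\frac{B-1}B,\qquad\Lambda_m''=(3/B)^\nu\,\frac{B-1}{B^2}\,\ell\,\big(1-\nu(B-1)\big).$$
Using $B\ge m+1$ and $\ell\le3^\nu\ln3$, we get $\Lambda_m''\le\frac m{(m+1)^2}\,3^\nu e^{-m\nu}\ln3$. Hence $\Lambda_2''\le1/4$ and $\Lambda_4''\le0.18\eta$. In particular $\Lambda_2(v)\le\tfrac23v+\tfrac18v^2$, which settles $\omega=1$.

For $\omega=\eta$, we use that $\sinh(x)/x$ is increasing, and that $\eta^r\le1-r\kappa$ for $0\le r\le1$. These give
$$\Lambda_4(0)=5^{-\nu/2}\,\frac{\sinh\big(\frac\nu2\ln\frac53\big)}{\sinh\big(\frac\nu2\ln3\big)}\le0.465\,\eta^{0.732}\le0.465-0.34\kappa,$$
$$\Lambda_4'(0)=0.8\,(3/5)^\nu\le0.8\,\eta^{0.46}\le0.8-0.35\kappa.$$
Consequently
$$g-\Lambda_4(v)\ge\eta\,(g-0.465-0.8v-0.09v^2)+\kappa\,(c-0.45v).$$
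Since $g\ge0.49$, it remains to check that $0.025-\tfrac2{15}v+0.18v^2\ge0$. Its discriminant is $4/225-0.018<0$.

**Part 2.** Let $F(x)=(1+2e^{-x})^{-\nu}$. We first show that
$$F(x)\ge\eta+\frac{\kappa x}{2\ell}\qquad(0\le x\le\ell).\tag{12}$$
The two sides agree at $0$, where their slopes are $2\nu\eta/3$ and $\nu\eta/2$. The sign of $F''$ is that of $2\nu e^{-x}-1$. So $F$ is convex on an initial interval, possibly empty, and concave afterwards. It therefore suffices to check $x=\ell$.

Let $N(x)=\ln(1+2e^{-x})$. The inequality $(1+r)\ln(1+r)\le r+r^2/2$ gives $-N'/N\ge3/4$ for $x\ge\ln3$. With $T=\nu\ln3$, we have $\ell\ge(1+T/2+T^2/6)\ln3$. Hence
$$N(\ell)\le\ln\tfrac53\cdot e^{-0.4T-2T^2/15}\le\ln\tfrac53\cdot e^{0.02-T/2}\le\tfrac12\ln3\cdot e^{-T/2}.$$
It follows that $1-F(\ell)\le\nu N(\ell)\le\tfrac T2e^{-T/2}\le\tfrac12(1-e^{-T})=\kappa/2$. This proves (12).

For $\omega>0$, put $x=\omega^{-1/\nu}\ge1$ and $\lambda=e^{\ell v}$. Then
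$$\psi_v(\omega)-\omega\psi_v(1)=(1+2\lambda)^{-\nu}\left[\Big(1+\frac{\lambda(x-1)}{1+2\lambda}\Big)^{-\nu}-x^{-\nu}\right].$$
Both factors are nonnegative and non-increasing in $\lambda$. So for $v\le0$,
$$H(\omega,v)\ge H(\omega,0)+\omega\,\frac{F(\ell|v|)-\eta}\kappa\ge(1-\omega)c+\frac{\omega|v|}2,$$
by part 1 and (12). The case $\omega=0$ follows from $H(0,v)=g$. □

*Proof of Theorem 1.* If $\gamma_\phi=0$, use greedy and the hardness of $1-1/e+\varepsilon$ from [BBE+26, Theorems 1 and 3]. Otherwise $\phi$ is positive, and the slopes of the concave function $\ln\phi(e^t)$ decrease to a finite limit $-\nu<0$. Then $\phi$ is $\nu$-gradual, $\gamma_\phi=2^{-\nu}$, and $\eta_\phi=3^{-\nu}=\gamma_\phi^{\log_23}$. Apply Theorems 2 and 3. □

*Proof of Corollary 4.* The first inequality is Theorem 3. For the second, choose $\nu$ with $3^{-\nu}=\eta_\phi$. Let $R$ consist of $1$ and the positive distances in the input. Define $\tilde\phi(0)=\phi(0)$ and
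$$\tilde\phi(x)=\max_{r\in R}\ \phi(r)\min\{1,(r/x)^\nu\}\qquad(x>0).$$
This function is $\nu$-gradual. For $r\in R$ and $x>r$,
$$\phi(x)\ge\eta_\phi^{\lceil\log_3(x/r)\rceil}\phi(r)\ge\eta_\phi\,(r/x)^\nu\phi(r).$$
Thus $\eta_\phi\tilde\phi\le\phi\le\tilde\phi$ on all input distances. Running Theorem 2 on $\tilde\phi$ gives ratios arbitrarily close to $\eta_\phi\big(1-(1-\eta_\phi)/e\big)$, which is at least $1-(1+1/e)(1-\eta_\phi)$. □

*Proof of Corollary 5.* Apply Theorem 2 to $\phi(x)=\min\{1,x^{-\nu}\}$, with $\nu=\varepsilon/\ln^2\Delta$ and accuracy $\varepsilon\nu$. Then $k_0=O(\varepsilon^{-10}\ln^{12}\Delta)$, which gives the running times.

Let $\mathcal L(S)$ be the average of $\ln d(S,p)$ over $P$. Every nonempty $S$ satisfies
$$1-\nu\mathcal L(S)\le f(S)/|P|\le1-\nu\mathcal L(S)+\varepsilon\nu/2.$$
Since $f\le|P|$ and $\kappa\le\nu\ln3$, the output has $\mathcal L(S)\le\min\mathcal L+(\ln3)/e+3\varepsilon/2$. Exponentiate and rescale $\varepsilon$.

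For hardness, take $x=1$ in Section B. A full cover has geometric mean $1$. In the other case of Theorem 12, every solution has geometric mean at least $3^{1/e-\varepsilon}$. □
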